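# Sharp local limits on the step size and speed of decentralized Douglas-Rachford splitting for principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Hu and Wang proved that their decentralized Douglas-Rachford splitting method, DDRS, converges for step sizes of order $1/L$. They also observed that it outperforms gradient tracking on principal component analysis (PCA). We determine how far the step size and the speed can be pushed near a PCA solution. Let $L$ bound the curvature of their shifted losses, let $\mu$ bound the Lagrange multiplier of the orthogonality constraint, and let $\Delta$ be the eigengap. Suppose that the mixing matrix of one iteration is positive semidefinite, with second eigenvalue $\sigma$. To leading order as $(\mu+\Delta)/L\to0$, DDRS is locally stable up to the step size
$$\frac{1-\sigma}{\sqrt{(2-\sigma)L\mu}},$$
and a tuned constant step gives the local convergence factor
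$$1-\frac{(1-\sigma)\,\Delta}{\sqrt{(2-\sigma)L(\mu+2\Delta)}} .$$
On every circulant network, explicit instances show that both expressions are sharp, including their constants (the first when $\Delta\le\mu$). Thus DDRS achieves a square-root speed-up without momentum when $\mu=O(\Delta)$, and loses it as $\mu/\Delta$ grows. A fixed negative eigenvalue of the mixing matrix removes the speed-up. With exact averaging, the worst-case stability threshold is exactly $1/\sqrt{L\mu}$ for $\mu<L/3$.

## I. Introduction

PCA is the standard test problem for decentralized optimization over manifolds. Each of $n$ agents holds a data matrix $A_i$ with $d$ columns, and together they solve
$$\min_{x\in\mathcal M}\ \frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12\operatorname{tr}(x^\top H_ix),\qquad H_i=\|A_i\|_2^2I-A_i^\top A_i,\tag{1}$$
over the Stiefel manifold $\mathcal M=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}$. The shift by $\|A_i\|_2^2$ is the one used by Deng, Hu and Wang [1]. It leaves the minimizers unchanged and makes each $f_i$ convex, so the proximal operator is defined for every step size $\alpha>0$.

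The method DDRS of [1] combines Douglas-Rachford splitting (DRS) with gradient tracking and $t$ communication rounds per iteration. Its $O(1/K)$ guarantee requires $\alpha<1/(2L)$ and $t$ of order $\log n$. This guarantee does not distinguish DDRS from gradient methods. In the experiments of [1], however, the step size is tuned by grid search and DDRS is much faster. How large a step can DDRS take on (1), and how much can it gain?

A guarantee that covers every initial point cannot go beyond $\alpha=1/L$ (Example 1). Near a solution the answer is quite different, and this paper gives it.

### A. Our contributions

All results concern the losses (1) and a constant step size. The parameters $L,\mu,\Delta,\sigma$ are defined in Section II. The lower bounds apply whenever $d\ge r+4$.

- **The largest stable step.** Let $W^t$ be positive semidefinite and let $\mu/L$ be small. DDRS converges locally for steps up to about $(1-\sigma)/\sqrt{(2-\sigma)L\mu}$, with no condition linking $t$ to $n$. On every circulant network, one instance is unstable for all steps above this value. Both statements hold up to a factor $1+O(\sqrt{\mu/L})$ (Theorem 1).

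- **The best local rate.** Let $(\mu+\Delta)/L$ also be small. Reducing the error by a factor $e$ then takes about
$$\frac{\sqrt{2-\sigma}}{1-\sigma}\cdot\frac{\sqrt{L(\mu+2\Delta)}}{\Delta}$$
iterations in the worst case. On circulant networks no step size does better (Theorem 2). For $\mu=O(\Delta)$, this order is sharp on every network with $W^t\succeq0$ (Theorem 3).

- **Two costs of gradient tracking.** If $W^t$ has an eigenvalue $-\lambda<0$, the worst case needs $\Omega(\lambda L/\Delta)$ iterations (Theorem 3). If tracking is replaced by exact averaging, the stability threshold is exactly $1/\sqrt{L\mu}$ for $\mu<L/3$ (Theorem 4). So tracking asymptotically costs a factor $\sqrt2$ in step size even when $\sigma=0$.

The results for DDRS are local, and we do not estimate the basin of attraction. We prove global convergence only for exact averaging with $\mu=0$.

### B. Related works

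Nonconvex DRS was analyzed by Li and Pong [5] and by Themelis and Patrinos [6]. The latter show that the bound $\alpha<1/L$ is tight for a smooth convex term plus an arbitrary nonconvex term. For a smooth strongly convex term, a geometric-mean step size gives a square-root dependence on the condition number [7], [8]. Rates for convex decentralized ADMM appear in [9], [10], and [11] allows a weakly convex term that is dominated by a strongly convex one. These results do not cover large steps for (1), where the constraint is nonconvex and every $H_i$ is singular. They also do not involve gradient tracking. In our stability threshold, $\mu$ measures nonconvexity rather than strong convexity.

On manifolds, gradient tracking was introduced in [2], and later methods obtain $O(1/K)$ rates with single-step consensus [3], [4]. For PCA, linear rates are known for the decentralized power method [12], and momentum gives the power method a square-root dependence on the gap [13]. Our aim is to find the limits of DDRS itself. Negative mixing eigenvalues are known to amplify noise in stochastic gradient tracking [14].

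Our upper bounds use a multiplier argument of the kind familiar from absolute stability theory, see [15]. The logarithmic potential in Theorem 4 is modeled on Benoist's Lyapunov function for a sphere and a line [16].

### C. Notation

Bold letters denote stacked variables $\mathbf x=(x_1,\dots,x_n)$, with mean $\hat x$ and inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\operatorname{tr}(x_i^\top y_i)$. The inner product is Hermitian for complex variables. We write $J=\frac1n\mathbf 1\mathbf 1^\top$, and $\mathcal P$ for the nearest-point projection onto $\mathcal M$, applied agentwise. All constants in $O(\cdot)$ are absolute.

## II. Preliminary

**Assumption 1.** The matrix $W\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric and stochastic, and its second largest singular value satisfies $\sigma_2<1$.

This assumption is in force throughout. Let $\mathbf W$ be the action of $W^t$ on stacked variables, and put
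$$\sigma=\sigma_2^t,\qquad \eta=1-\sigma,\qquad \chi=\frac{2-\sigma}{(1-\sigma)^2}=\frac1\eta+\frac1{\eta^2}.$$
The condition $W^t\succeq0$ holds whenever $t$ is even.

### A. The problem class

Let $h_1\le\dots\le h_d$ be the eigenvalues of $\bar H=\frac1n\sum_iH_i$, with orthonormal eigenvectors $u_1,\dots,u_d$. For $0\le\mu\le L$ and $0<\Delta\le L$, the class $\mathcal I(L,\mu,\Delta)$ consists of the instances of (1) with
$$0\preceq H_i\preceq LI,\qquad h_r\le\mu,\qquad h_{r+1}-h_r\ge\Delta .$$
The minimizers are $UQ$, where $U=(u_1,\dots,u_r)$ and $Q\in O(r)$.

The number
$$h_r=\frac1n\sum_i\|A_i\|_2^2-\lambda_r\Big(\frac1n\sum_iA_i^\top A_i\Big),$$
where $\lambda_r$ denotes the $r$-th largest eigenvalue, is the norm of the Lagrange multiplier $U^\top\bar HU$. For $r=1$ it measures heterogeneity, and it vanishes exactly when the agents share a leading eigenvector. For $r>1$ it also includes the spread of the $r$ leading eigenvalues.

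We abbreviate
$$\Lambda=\alpha L,\qquad a=\alpha\mu,\qquad (\mathbf H\mathbf x)_i=\alpha H_ix_i .$$

### B. The projection near a solution

Let $T$ be the tangent space of $\mathcal M$ at $U$. We identify it with $\mathcal T=\{(y,\dots,y):y\in T\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $\mathbf H_T=\Pi\mathbf H|_{\mathcal T}$.

**Lemma 1.** Suppose that $a<1$. The derivative $\mathbf C$ of $\mathcal P$ at $U-\alpha\bar HU$ vanishes on $T^\perp$ and equals $(I-\Gamma)^{-1}$ on $T$, where $0\preceq\Gamma\preceq aI$. The operator $\mathbf H_T-\Gamma$ is positive semidefinite. Its kernel $\mathcal N$ has dimension $r(r-1)/2$, and its other eigenvalues are at least $\alpha\Delta$.

The proof is in Appendix A.

## III. The decentralized Douglas-Rachford splitting method

DDRS [1] starts from $\mathbf x_0=\mathbf s_0\in\mathcal M^n$, $\mathbf z_0\in\mathcal M^n$ and $\mathbf d_0=0$, and iterates
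$$\begin{aligned}
\mathbf s_{k+1}&=\mathbf s_k+\mathbf z_k-\mathbf x_k,\\
x_{i,k+1}&=\operatorname{prox}_{\alpha f_i}(s_{i,k+1}),\\
\mathbf d_{k+1}&=\mathbf W\mathbf d_k+(\mathbf x_{k+1}-\mathbf s_{k+1})-(\mathbf x_k-\mathbf s_k),\\
\mathbf z_{k+1}&=\mathcal P(\mathbf W\mathbf x_{k+1}+\mathbf d_{k+1}).
\end{aligned}$$
For $k\ge1$ we have $\mathbf s_k=(I+\mathbf H)\mathbf x_k$. The method is therefore the map
$$(I+\mathbf H)\mathbf x^+=\mathcal P(\mathbf W\mathbf x+\mathbf d)+\mathbf H\mathbf x,\qquad \mathbf d^+=\mathbf W\mathbf d-\mathbf H(\mathbf x^+-\mathbf x),\tag{2}$$
on the invariant space $\mathcal V$ of pairs for which $\mathbf d+\mathbf H\mathbf x$ has mean zero.

**Example 1.** Let $r=1$ and $\Lambda>1$. Give all agents the same data, and start them at a unit eigenvector $u$ with eigenvalue $L$. Then $x_{i,k}=\xi_ku$ and $z_{i,k}=-\operatorname{sign}(\xi_k)u$, where $\xi_1=1/(1+\Lambda)$ and $|\xi_{k+1}|=(1-\Lambda|\xi_k|)/(1+\Lambda)$. Hence $0<|\xi_k|\le1/(1+\Lambda)<1/2$ for all $k\ge1$, and the iterates stay away from $\mathcal M$. So the barrier $1/L$ of [6] already appears in PCA.

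We therefore work near the solution states
$$\mathcal F=\{(\mathbf x,\mathbf d):\ x_i=UQ,\ d_i=-\alpha\bar HUQ\ \text{ for all } i,\ Q\in O(r)\}.$$
If $\alpha h_r<1$, these are fixed points of (2), and (2) is smooth near them. If $\alpha h_r=1$, the projection is not unique there. If $\alpha h_r>1$, they are not fixed points.

**Definition 1.** The *local convergence factor* $\rho(\alpha)$ is the spectral radius of the Jacobian of (2) at a point of $\mathcal F$, acting on $\mathcal V$ modulo the tangent space of $\mathcal F$. We set $\rho(\alpha)=\infty$ if $\alpha h_r\ge1$.

The map (2) commutes with right multiplication by $O(r)$, and this action is free near $\mathcal F$. So $\mathcal F$ is a single fixed point of the induced map on the quotient. If $\rho<1$, nearby states converge linearly to $\mathcal F$, and $\rho$ is the worst asymptotic factor [17, Section 10.1]. If $\rho>1$, then $\mathcal F$ is unstable.

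A run that approaches the solution with a small step $\alpha'$ gives a warm start for a larger step $\alpha$: keep $\mathbf x$ and multiply $\mathbf d$ by $\alpha/\alpha'$.

## IV. Convergence analysis

Both upper bounds follow from one criterion, proved in Appendix B.

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $W^t\succeq0$, let $\varepsilon\ge0$, and put $\delta=(a+2\varepsilon)/\eta$. If
$$\chi\Lambda(a+2\varepsilon)<1-C_0\delta\qquad\text{and}\qquad \varepsilon<(1-C_0\delta)\,\alpha\Delta,\tag{3}$$
then $\rho(\alpha)<1-\varepsilon$ for every instance in $\mathcal I(L,\mu,\Delta)$.

In the next two theorems, $C$ is a large absolute constant and $\kappa_0>0$ is a small one. The proofs of Theorems 1–3 are in Appendix C.

**Theorem 1 (largest step).** Let $W^t\succeq0$ and $0<\kappa:=\sqrt{\mu/L}\le\kappa_0$. Put
$$\alpha_*=\frac{1-\sigma}{\sqrt{(2-\sigma)L\mu}} .$$

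(a) If $0<\alpha\le(1-C\kappa)\alpha_*$, then $\rho(\alpha)<1$ on all of $\mathcal I(L,\mu,\Delta)$. If instead $\mu=0$, this holds for every $\alpha>0$.

(b) Suppose that $W$ is circulant, $d\ge r+4$ and $\Delta\le\mu$. Then one instance in $\mathcal I(L,\mu,\Delta)$ has $\rho(\alpha)>1$ for every $\alpha\ge(1+C\kappa)\alpha_*$.

**Theorem 2 (best rate).** Let $W^t\succeq0$ and $\kappa:=\sqrt{(\mu+2\Delta)/L}\le\kappa_0$. Put
$$\alpha_\circ=\frac{1-\sigma}{\sqrt{(2-\sigma)L(\mu+2\Delta)}} .$$

(a) The step $\alpha=(1-C\kappa)\alpha_\circ$ gives $\rho(\alpha)\le1-(1-2C\kappa)\alpha_\circ\Delta$ on all of $\mathcal I(L,\mu,\Delta)$.

(b) Suppose that $W$ is circulant and $d\ge r+4$. Then one instance in $\mathcal I(L,\mu,\Delta)$ has $\rho(\alpha)\ge1-(1+C\kappa)\alpha_\circ\Delta$ for every $\alpha>0$.

Circulant networks include rings with uniform weights. They also realize every triple $(n,t,\sigma)$, through $W=\sigma^{1/t}I+(1-\sigma^{1/t})J$. The next theorem applies to every network.

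**Theorem 3 (identical data).** Let $d\ge r+2$, and let $H_i=\operatorname{diag}(0_r,\Delta,LI)$ for all $i$. This instance lies in $\mathcal I(L,\mu,\Delta)$ for every $\mu$.

(a) If $W^t\succeq0$, then for every $\alpha>0$,
$$\rho(\alpha)\ge1-(1-\sigma)\sqrt{\frac{2\Delta}{(2-\sigma)L}} .$$

(b) If $W^t$ has an eigenvalue $-\lambda<0$, then $\rho(\alpha)>1$ whenever $\alpha L>(1-\lambda)^2/(2\lambda)$. Moreover, for every $\alpha>0$,
$$\rho(\alpha)\ge1-\frac{(1-\lambda)^2}{2\lambda}\cdot\frac\Delta L .$$

These theorems have two practical consequences.

First, they separate DDRS from gradient tracking. On the instance of Theorem 3 with a common start, the method of [2] reduces to Riemannian gradient descent. Its best local factor with a constant step is $(L-\Delta)/(L+\Delta)$. Theorem 2 improves on that iteration count by a factor of order $(1-\sigma)\sqrt{L/(\mu+\Delta)}$ whenever this quantity is large.

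Second, the parity of $t$ matters. A ring with even $n\ge4$ and weights $1/3$ has the eigenvalue $-1/3$. On this ring the instance of Theorem 3 is unstable for $\alpha L>2/3$ when $t=1$, yet it is stable for every $\alpha$ when $t=2$. The communication cost in Theorem 2 is proportional to $t\sqrt{2-\sigma_2^t}/(1-\sigma_2^t)$, which increases with $t$. Among the $t$ with $W^t\succeq0$, the smallest is therefore best to leading order.

## V. The extension to exact averaging

DDRS is derived in [1] from the scheme
$$(I+\mathbf H)\mathbf x_{k+1}=\mathbf z_k+\mathbf H\mathbf x_k,\qquad z_{i,k}=\mathcal P(\hat y_k),\qquad \mathbf y_k=(I-\mathbf H)\mathbf x_k,\tag{4}$$
which uses a global average in each iteration. Its state is $\mathbf x$, and we define $\rho(\alpha)$ as before. The following theorem is proved in Appendix D.

**Theorem 4.** Consider the iteration (4).

(a) If $\alpha^2L\mu<1$, then $\rho(\alpha)<1$ on all of $\mathcal I(L,\mu,\Delta)$.

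(b) Suppose that $\alpha^2L\mu>1$, $\mu<L/3$ and $d\ge r+4$. For every sufficiently small $\Delta>0$, some instance in $\mathcal I(L,\mu,\Delta)$ has $\rho(\alpha)>1$.

(c) Take an instance in $\mathcal I(L,0,\Delta)$ and any $\alpha>0$. Start from $x_{i,1}=\operatorname{prox}_{\alpha f_i}(z_0)$, where $z_0\in\mathcal M$ and $\det(U^\top z_0)\ne0$. Then
$$\sum_{k\ge1}\Big(\langle\mathbf x_k,\mathbf H\mathbf x_k\rangle+\tfrac12\|\mathbf z_k-\mathbf x_k\|^2\Big)\le\log\frac1{|\det(U^\top z_0)|},$$
and the iterates converge to the set of minimizers, eventually at a linear rate.

## VI. Conclusion

For PCA with positive semidefinite mixing and $\mu+\Delta\ll L$, the local step size limit of DDRS is set by the geometric mean of $L$ and $\mu$. We found this limit and the best worst-case local rate, with constants that are asymptotically sharp on circulant networks. The basin of attraction at these large steps remains open, as do other shifts in (1) and varying step sizes.

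## Appendix A. Useful lemmas

*Proof of Lemma 1.* We have $U-\alpha\bar HU=U\Sigma$ with $\Sigma=\operatorname{diag}(1-\alpha h_j)_{j\le r}\succ0$. Near this point $\mathcal P$ is the polar factor, which is smooth. Differentiating the polar decomposition in a direction $E$ gives $E=(\mathbf CE)\Sigma+U\dot\Sigma$, with $\mathbf CE\in T$ and $\dot\Sigma$ symmetric. Thus $\mathbf C$ vanishes on $T^\perp=\{US:S=S^\top\}$. The same equation gives the eigenvalues of $\Gamma$ on the following orthogonal basis of $T$, which also diagonalizes $\mathbf H_T$.

| Basis vector | Eigenvalue of $\Gamma$ | Eigenvalue of $\mathbf H_T$ |
|---|---|---|
| $u_le_j^\top$, $j\le r<l$ | $\alpha h_j$ | $\alpha h_l$ |
| $u_je_l^\top-u_le_j^\top$, $j<l\le r$ | $\alpha(h_j+h_l)/2$ | $\alpha(h_j+h_l)/2$ |

All claims follow. ∎

The operators $\mathbf W$ and $\mathbf C$ are self-adjoint and commute. We index their joint eigenspaces by the eigenvalue pairs $(\lambda,c)$. Either $c=0$ or $1\le c\le\bar c$, where $\bar c=1/(1-a)$. The pairs with $\lambda=1$ and $c>0$ span $\mathcal T$.

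Let $(\mathbf x,\mathbf d)$ be an eigenvector of the Jacobian with eigenvalue $\zeta$, and put $\mathbf q=\mathbf H\mathbf x$. By (2),
$$\zeta\mathbf x+(\zeta-1)\mathbf q=\mathbf C(\mathbf W\mathbf x+\mathbf d),\qquad(\zeta-\mathbf W)\mathbf d=-(\zeta-1)\mathbf q.\tag{5}$$
On components with $\lambda=1$, the definition of $\mathcal V$ gives $\mathbf d=-\mathbf q$. Eliminating $\mathbf d$ yields, away from the poles,
$$\mathbf x_{\lambda,c}=-G_{\lambda,c}(\zeta)\,\mathbf q_{\lambda,c},\qquad G_{\lambda,c}(\zeta)=\frac{(\zeta-1)(\zeta-\lambda+c)}{(\zeta-\lambda)(\zeta-c\lambda)}.\tag{6}$$
Common factors are cancelled, so that
$$G_{\lambda,0}(\zeta)=\frac{\zeta-1}{\zeta},\qquad G_{1,c}(\zeta)=\frac{\zeta-1+c}{\zeta-c}.$$

**Lemma 2.** Let $W^t\succeq0$, and let $\zeta\notin[0,\infty)$ be an eigenvalue. There are weights $\theta_{\lambda,c}\ge0$ with sum one such that $\sum\theta_{\lambda,c}G_{\lambda,c}(\zeta)$ is real and at most $-1/\Lambda$. If $\zeta$ is not real, then for every real $p_0$,
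$$\sum\theta_{\lambda,c}\Phi_{\lambda,c}\le-\frac1\Lambda,\qquad\text{where}\quad\Phi_{\lambda,c}=\frac{\operatorname{Im}\big[(\zeta-p_0)G_{\lambda,c}(\zeta)\big]}{\operatorname{Im}\zeta}.$$

*Proof.* All poles lie in $[0,\infty)$. Hence $\mathbf q\ne0$, since otherwise (5) and (6) give $\mathbf x=\mathbf d=0$. Take $\theta_{\lambda,c}=\|\mathbf q_{\lambda,c}\|^2/\|\mathbf q\|^2$. The first sum equals $-\langle\mathbf H\mathbf x,\mathbf x\rangle/\|\mathbf H\mathbf x\|^2$, which is at most $-1/\Lambda$ because $0\preceq\mathbf H\preceq\Lambda I$. Since the first sum is real, the second sum equals it. ∎

For real $p$ we have $\operatorname{Im}[(\zeta-p)^{-1}]/\operatorname{Im}\zeta=-|\zeta-p|^{-2}$. Partial fractions therefore give
$$\Phi_{\lambda,0}=1-\frac{p_0}{|\zeta|^2},\qquad\Phi_{1,c}=1-\frac{(2c-1)(c-p_0)}{|\zeta-c|^2}.\tag{7}$$

For positive $\zeta$ we reduce the eigenvalue problem to $\mathcal T$. Let $\mathbf G(\zeta)$ act by $G_{\lambda,c}(\zeta)$ on $\mathcal T^\perp$ and by zero on $\mathcal T$. On $\mathcal T$ define
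$$Y(\zeta)=(\zeta-\mathbf C)(\zeta-1+\mathbf C)^{-1}=-\Gamma+(\zeta-1)Z(\zeta).\tag{8}$$
The eigenvalues of $Z(\zeta)$ are $(2c-1)/\big(c(c+\zeta-1)\big)$.

**Lemma 3.** Let $W^t\succeq0$. Consider the real $\zeta>\bar c\sigma$ for which $I+\mathbf H^{1/2}\mathbf G(\zeta)\mathbf H^{1/2}\succ0$. On this set, the characteristic polynomial of the Jacobian is a nonvanishing analytic multiple of $\det S(\zeta)$, where $S(\zeta)$ is the self-adjoint operator on $\mathcal T$ given by
$$S(\zeta)=Y(\zeta)+\Pi\,\mathbf H^{1/2}\big(I+\mathbf H^{1/2}\mathbf G(\zeta)\mathbf H^{1/2}\big)^{-1}\mathbf H^{1/2}.$$

*Proof.* In (5), eliminate the mean-zero part of $\mathbf d$, on which $\zeta-\mathbf W$ is invertible. Divide the remaining equations by $\zeta-c\lambda$ on $\mathcal T^\perp$ and by $\zeta-1+c$ on $\mathcal T$. They become
$$(I-\Pi)\mathbf x+\mathbf G\mathbf H\mathbf x=0,\qquad Y\Pi\mathbf x+\Pi\mathbf H\mathbf x=0.$$
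The first equation is solved uniquely by $\mathbf x=(I+\mathbf G\mathbf H)^{-1}\Pi\mathbf x$, and the second becomes $S(\zeta)\Pi\mathbf x=0$. Each step is a nonzero scaling or a Schur complement with an invertible pivot. ∎

## Appendix B. Proof of Proposition 1

By (3), $\delta<1/C_0$, so $\delta$ is small and $a<1$. Put $\hat a=\bar c-1=(1+O(\delta))a$. Let $\chi'=(1+C_1\delta)\chi$, where the absolute constant $C_1$ is large enough for the estimates below. Then
$$\chi'\Lambda(a+2\varepsilon)<1-(C_0-C_1)\delta.\tag{9}$$
We choose $C_0$ last. We show that the only possible eigenvalue with $|\zeta|\ge1-\varepsilon$ is $\zeta=1$, with algebraic multiplicity $\dim\mathcal F$.

### A. Nonreal eigenvalues

Apply Lemma 2 with $p_0=\bar c$. By (9), it suffices to prove
$$\Phi_{\lambda,c}\ge-\chi'(a+2\varepsilon)\quad\text{for all }(\lambda,c).\tag{10}$$
By (7), $\Phi_{1,c}\ge1$ for $c>0$, and $\Phi_{\lambda,0}\ge1-\bar c/(1-\varepsilon)^2$. So (10) holds in these two cases.

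Now let $0\le\lambda\le\sigma$ and $c>0$. Define the monic cubic
$$N(p)=(\bar c-p)(1-p)(p-\lambda+c).$$
Then $(\zeta-\bar c)G_{\lambda,c}(\zeta)=N(\zeta)/\big((\zeta-\lambda)(\zeta-c\lambda)\big)$. By partial fractions, $1-\Phi_{\lambda,c}$ is the divided difference of $\psi(p)=N(p)/|\zeta-p|^2$ at $\lambda$ and $c\lambda$. It is read as a derivative if these points coincide. Hence $\Phi_{\lambda,c}=1-\psi'(p)$ for some $p\in[\lambda,c\lambda]$.

Write $u=\bar c-p$, $v=1-p$, $w=p-\lambda+c$ and $s=|\zeta-p|$. All four are positive, and $N'(p)=uv-(u+v)w$. Since $\operatorname{Re}\zeta-p\le s$,
$$\Phi_{\lambda,c}=1-\frac{uv-(u+v)w}{s^2}-\frac{2uvw(\operatorname{Re}\zeta-p)}{s^4}\ \ge\ -\frac{uv-s^2}{s^2}-w\,\frac{2uv-(u+v)s}{s^3}.$$
Positive semidefiniteness gives $p\ge0$, so $s\ge|\zeta|-p\ge v-\varepsilon>0$. Because $u-v=\hat a$, both $uv-s^2$ and $2uv-(u+v)s$ are at most $u(\hat a+2\varepsilon)$. Thus
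$$\Phi_{\lambda,c}\ge-(\hat a+2\varepsilon)\left(\frac u{(v-\varepsilon)^2}+\frac{uw}{(v-\varepsilon)^3}\right).$$
Finally, $v\ge\eta-\hat a=(1-O(\delta))\eta$, and each of $u/v$, $v/(v-\varepsilon)$ and $w$ is $1+O(\delta)$. The last bracket is therefore at most $(1+O(\delta))(\eta^{-1}+\eta^{-2})$. This proves (10).

### B. Negative eigenvalues

Let $\zeta=-R$ with $R\ge1-\varepsilon$. Then $G_{\lambda,0}(\zeta)$ and $G_{1,c}(\zeta)$ are positive. In the remaining case,
$$G_{\lambda,c}(\zeta)=\frac{(1+R)(R+\lambda-c)}{(R+\lambda)(R+c\lambda)}\ge-(\hat a+\varepsilon)\frac{2-\varepsilon}{(1-\varepsilon)^2}\ge-\chi'(a+2\varepsilon),$$
where we used $\chi\ge2$. Lemma 2 and (9) exclude $\zeta$.

### C. Positive eigenvalues

Let $\zeta=1+\tau$ with $\tau\ge-\varepsilon$. Then $\zeta>\bar c\sigma$. For $\lambda\le\sigma$ and $c>0$,
$$0\le\frac{G_{\lambda,c}(\zeta)}{\tau}=\frac1{\zeta-c\lambda}+\frac c{(\zeta-\lambda)(\zeta-c\lambda)}\le\chi' .$$
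The same bound holds for $G_{\lambda,0}(\zeta)/\tau=1/\zeta$. So the spectrum of $\mathbf H^{1/2}\mathbf G\mathbf H^{1/2}$ lies between $0$ and $\tau\chi'\Lambda$. By (9), $\varepsilon\chi'\Lambda<1/2$, and Lemma 3 applies. Also, the eigenvalues of $Z(\zeta)$ are $1+O(\delta)$ for $-\varepsilon\le\tau\le\hat a$.

*The case $\tau>0$.* By (8) and $\mathbf H_T\succeq\Gamma$,
$$S(\zeta)\succeq-\Gamma+\tau Z+\frac{\Gamma}{1+\tau\chi'\Lambda}\succeq\tau\,(Z-a\chi'\Lambda I).\tag{11}$$
For $\tau\le\hat a$, this is positive definite by (9). For $\tau>\hat a$, we have $S(\zeta)\succeq Y(\zeta)\succ0$.

*The case $-\varepsilon\le\tau<0$.* Here
$$\mathbf H_T\preceq S(\zeta)-Y(\zeta)\preceq\frac{\mathbf H_T}{1-|\tau|\chi'\Lambda}.$$
For a unit vector $\mathbf y\in\mathcal T$ orthogonal to $\mathcal N$, Lemma 1 and (3) give
$$\langle\mathbf y,S\mathbf y\rangle\ge\alpha\Delta-(1+O(\delta))\varepsilon>0.$$
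For a unit vector $\mathbf y\in\mathcal N$, we have $\langle\mathbf y,\mathbf H_T\mathbf y\rangle=\langle\mathbf y,\Gamma\mathbf y\rangle\le a$. Then (9) gives
$$\langle\mathbf y,S\mathbf y\rangle\le|\tau|\left(\frac{a\chi'\Lambda}{1-\varepsilon\chi'\Lambda}-1+O(\delta)\right)<0.$$
A self-adjoint operator that is negative definite on a subspace and positive definite on its orthogonal complement is nonsingular.

*The case $\tau=0$.* The operator $S(1)=\mathbf H_T-\Gamma$ has kernel $\mathcal N$. Dividing (11) by $\tau$ and letting $\tau\downarrow0$ shows that $S'(1)$ is positive definite on $\mathcal N$. So $\det S$ vanishes at $1$ to order exactly $\dim\mathcal N=\dim\mathcal F$. The tangent space of $\mathcal F$ accounts for this whole multiplicity. ∎

## Appendix C. Proofs of Theorems 1–3

### A. The upper bounds

For Theorem 1(a), take $\varepsilon=0$ in Proposition 1. Then $\delta\le\kappa$ and $\chi\Lambda a=(\alpha/\alpha_*)^2$, so (3) holds when $C>C_0$. If $\mu=0$, then (3) holds for every $\alpha$.

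For Theorem 2(a), take $\varepsilon=(1-C\kappa)\alpha\Delta$. Then $a+2\varepsilon\le\alpha(\mu+2\Delta)$. Hence $\delta\le\kappa$ and $\chi\Lambda(a+2\varepsilon)\le(1-C\kappa)^2$, and (3) holds again.

### B. The hard instance

Let $W$ be circulant with $W^t\succeq0$. The eigenvalue $\sigma$ of $W^t$ occurs at some frequency $j\not\equiv0\pmod n$. If $2j\equiv0\pmod n$, put $m=1$ and $\phi_i=(-1)^i$. Otherwise put $m=2$ and $\phi_i=(\cos\frac{2\pi ij}n,\sin\frac{2\pi ij}n)^\top$. In both cases
$$\|\phi_i\|=1,\qquad\sum_i\phi_i=0,\qquad\frac1n\sum_i\phi_i\phi_i^\top=\frac{I_m}m,\qquad\sum_l(W^t)_{il}\phi_l=\sigma\phi_i .$$
For $L\ge3(\mu+\Delta)$, define
$$H_i=\operatorname{diag}\big(\mu I_r,\ \mu+\Delta,\ w_iw_i^\top,\ LI_{d-r-2-m}\big),\qquad w_i=\begin{pmatrix}\sqrt{\mu+\Delta}\\ \sqrt{L-\mu-\Delta}\;\phi_i\end{pmatrix}.\tag{12}$$
Each $H_i$ is singular and has norm $L$, so it arises in (1) from $A_i=(LI-H_i)^{1/2}$. The average $\bar H$ is diagonal, with $h_1=\dots=h_r=\mu$ and $h_{r+1}=\mu+\Delta$. Thus (12) belongs to $\mathcal I(L,\mu,\Delta)$.

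We may assume $a<1$, since otherwise $\rho=\infty$. Put
$$c=\frac1{1-a},\qquad\hat a=c-1,\qquad b=\alpha(\mu+\Delta),\qquad B=\Lambda-b.$$
We use two invariant subspaces of the Jacobian. Both perturb only the $r$-th column, in rows below $r$, so they meet the tangent space of $\mathcal F$ trivially.

The first is a common perturbation in row $r+1$. By (5), its eigenvalue is the root of
$$P_1(\zeta)=\zeta-c+b(\zeta-1+c)=(1+b)(\zeta-1)+c\alpha\Delta .$$
Therefore
$$\rho(\alpha)\ge1-c\alpha\Delta.\tag{13}$$

The second lies in the rows of $w_i$. It consists of the perturbations for which both $x_i$ and $d_i$ have the form $(\xi_1,\xi_2\phi_i)$, with scalars independent of $i$. On such vectors $\mathbf W$ acts as $\operatorname{diag}(1,\sigma)$ and $\mathbf C$ acts as $c$. The operator $\mathbf H$ acts as a rank-one $2\times2$ matrix with diagonal $(b,B)$. The constraint defining $\mathcal V$ leaves three dimensions. By (5) and (6), the characteristic polynomial is proportional to
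$$P=(\zeta-c)(\zeta-\sigma)(\zeta-c\sigma)\big(1+bG_{1,c}+BG_{\sigma,c}\big)=P_1P_2+BP_3,$$
where
$$P_2=(\zeta-\sigma)(\zeta-c\sigma),\qquad P_3=(\zeta-1)(\zeta-c)(\zeta-\sigma+c).$$

### C. Proofs of Theorems 1(b) and 2(b)

Put $\gamma=0$ for Theorem 1 and $\gamma=\Delta$ for Theorem 2. Let
$$\nu=\mu+2\gamma,\qquad\alpha_1=(\chi L\nu)^{-1/2},\qquad\varepsilon=\alpha_1\gamma,\qquad\zeta_0=1-\varepsilon.$$
Thus $\alpha_1$ is $\alpha_*$ or $\alpha_\circ$, respectively. In both cases $\kappa^2=\nu/L$, and
$$\Delta\le\nu,\qquad\mu+\Delta\le2\nu,\qquad2\varepsilon\le\eta\kappa,\qquad\alpha_1L\ge\frac{\eta}{\sqrt2\,\kappa}.$$

Let $\alpha\ge\alpha_1$. At $\zeta_0$ we have
$$-(1+b)\varepsilon\le P_1\le c\alpha\Delta,\qquad P_2\le\eta^2,\qquad-\hat a\le P_2'\le2\eta,$$
$$P_3'=\varepsilon(\varepsilon+\hat a)-(2\varepsilon+\hat a)(c+\eta-\varepsilon)\le-(2\varepsilon+\hat a)(c+\eta-2\varepsilon).$$
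Consequently,
$$P'(\zeta_0)\le\eta^2+b\eta^2+2\eta c\alpha\Delta+(1+b)\varepsilon\hat a-B(2\varepsilon+\hat a)(c+\eta-2\varepsilon).\tag{14}$$

Let $E=\Lambda(2\varepsilon+\hat a)(c+\eta)$. Since $2\varepsilon+\hat a\ge\alpha_1\nu$,
$$E\ge\frac\alpha{\alpha_1}\eta^2,\qquad E\ge\frac{c\alpha\nu\eta}{\sqrt2\,\kappa},\qquad E\ge\hat a\Lambda .$$
The second bound gives $b\eta^2+2\eta c\alpha\Delta\le6\kappa E$. The third gives $(1+b)\varepsilon\hat a\le3\kappa^2E$, because $\varepsilon/\Lambda\le\kappa^2$ and $b/\Lambda\le2\kappa^2$. The subtracted term in (14) is at least $(1-2\kappa^2)(1-\kappa)E$. Hence
$$P'(\zeta_0)\le\eta^2\Big(1-(1-O(\kappa))\frac\alpha{\alpha_1}\Big).$$
This is negative when $\alpha\ge(1+C_2\kappa)\alpha_1$, for an absolute constant $C_2$.

The cubic $P$ has a positive leading coefficient, so $P'$ then has a real root larger than $\zeta_0$. By the Gauss–Lucas theorem, $P$ has a root with real part larger than $\zeta_0$. We have proved
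$$\rho(\alpha)>1-\alpha_1\gamma\qquad\text{for all }\alpha\ge(1+C_2\kappa)\alpha_1 .$$
For $\gamma=0$, this is Theorem 1(b). For $\gamma=\Delta$, it proves Theorem 2(b) for these step sizes. For smaller steps, $c=1+O(\kappa)$, and (13) completes the proof. ∎

### D. Proof of Theorem 3

Here $h_r=0$, so $\mathbf C$ is the identity on $T$. A common perturbation in row $r+1$ gives $\rho\ge1/(1+\alpha\Delta)\ge1-\alpha\Delta$.

Next, perturb row $r+2$ along an eigenvector of $W^t$ with eigenvalue $\omega\ne1$. By (5), both roots of
$$p_\omega(\zeta)=(\zeta-\omega)^2+\Lambda(\zeta-1)(\zeta+1-\omega)$$
are eigenvalues of the Jacobian.

For (a), take $\omega=\sigma$. The roots $\zeta_1,\zeta_2$ satisfy
$$\frac1{1-\zeta_1}+\frac1{1-\zeta_2}=\frac{p_\sigma'(1)}{p_\sigma(1)}\ge\chi\Lambda.$$
So one of them is within $2/(\chi\Lambda)$ of $1$. Hence
$$1-\rho\le\min\Big\{\alpha\Delta,\frac2{\chi\alpha L}\Big\}\le\sqrt{\frac{2\Delta}{\chi L}}.$$

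For (b), take $\omega=-\lambda$. Then $p_\omega(-1)=(1-\lambda)^2-2\Lambda\lambda$. If this is negative, there is a root below $-1$. Otherwise $\alpha\le(1-\lambda)^2/(2\lambda L)$, and we use $\rho\ge1-\alpha\Delta$. ∎

## Appendix D. Proof of Theorem 4

For (4), the eigenvalue equation is
$$\zeta\mathbf x+(\zeta-1)\mathbf q=\mathbf C\Pi(\mathbf x-\mathbf q).\tag{15}$$
Thus (6) holds with $G_{1,c}$ on $\mathcal T$ and with $(\zeta-1)/\zeta$ on all of $\mathcal T^\perp$. Lemmas 2 and 3 hold with this replacement and the same proofs, the latter for $\zeta>0$.

### A. Stability

We have $a\Lambda<1$ and $a\le\Lambda$, so $a<1$. Put $\ell=1+1/\Lambda$. Then $\ell>1+a\ge2-1/c$ for all $c\in[1,\bar c]$. Let $R=|\zeta|\ge1$.

Suppose that $\zeta$ is not real, and take $p_0=\ell R^2$. By (7), $\Phi=-1/\Lambda$ on $\mathcal T^\perp$. On $\mathcal T$ we have $\Phi_{1,c}>-1/\Lambda$, because $|\zeta-c|\ge|R-c|$ and
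$$\ell\big[(R-c)^2+(2c-1)R^2\big]=\ell c\,[c+2R(R-1)]\ge\ell c^2>c(2c-1).$$
So all the weight in Lemma 2 lies on $\mathcal T^\perp$. Then $(\zeta-1)/\zeta$ is real, a contradiction.

Suppose that $\zeta=-R$. Then $(\zeta-1)/\zeta>0$, and
$$G_{1,c}(\zeta)\ge\frac{2-c}{1+c}\ge\frac1c-1\ge-a>-\frac1\Lambda .$$
This contradicts Lemma 2.

Suppose that $\zeta>1$. Put $g=1-1/\zeta$ and $\mathbf y=(I+g\mathbf H)\mathbf x$, with $\mathbf x$ real and $\|\mathbf y\|=1$. By (15), $\mathbf y\in\mathcal T$ and $\zeta(I-\Gamma)\mathbf y=\mathbf y-(1+g)\Pi\mathbf q$. With $\beta=\langle\mathbf y,\Gamma\mathbf y\rangle\le a$, this gives
$$(1-g^2)\langle\mathbf y,\mathbf q\rangle=\beta-g.$$
On the other hand, $\mathbf q=\mathbf H(I+g\mathbf H)^{-1}\mathbf y$ and $\mathbf H_T\succeq\Gamma$, so $\langle\mathbf y,\mathbf q\rangle\ge\beta/(1+g\Lambda)$. Together these give $1\le\beta\Lambda-g(\Lambda-\beta)\le a\Lambda$, a contradiction.

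Finally, consider $\zeta=1$. We have $Y'(1)=I-\Gamma^2$ and $\mathbf G'(1)=I-\Pi$. For $\mathbf y\in\mathcal N$ we also have $\Pi\mathbf H\mathbf y=\Gamma\mathbf y$. Hence
$$\langle\mathbf y,S'(1)\mathbf y\rangle=\|\mathbf y\|^2-\|\mathbf H\mathbf y\|^2\ge(1-a\Lambda)\|\mathbf y\|^2 .$$
As in Appendix B, the eigenvalue $1$ has multiplicity $\dim\mathcal F$. This proves (a).

### B. Instability

We may assume $a<1$. Take the instance (12) with frequency $j=1$. By (15), every root in $(1,c)$ of
$$1+b\,\frac{\zeta-1+c}{\zeta-c}+B\,\frac{\zeta-1}\zeta$$
is an eigenvalue. At $\Delta=0$, this function vanishes at $\zeta=1$ and has derivative $\Lambda-1/a>0$ there. So it is positive at some point of $(1,c)$, and it stays positive at that point for small $\Delta>0$. It tends to $-\infty$ as $\zeta\uparrow c$, so it has a root larger than $1$. This proves (b).

### C. Global convergence for $\mu=0$

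Since $\bar HU=0$ and $H_i\succeq0$, we have $H_iU=0$ for all $i$. Let $\mathbf s_k=(I+\mathbf H)\mathbf x_k$. Then $U^\top\hat y_k=U^\top\hat s_k$.

If this matrix is invertible, then $\hat y_k$ has a unique polar decomposition $z_k\Sigma_k$ with $\Sigma_k\succ0$, and
$$U^\top\hat s_{k+1}=U^\top z_k=(U^\top\hat s_k)\Sigma_k^{-1}.$$
Since $\hat s_1=z_0$, invertibility holds for all $k$.

Define $V_k=\frac12\|\mathbf s_k\|^2-\log|\det(U^\top\hat s_k)|$. Expand $\mathbf s_{k+1}=\mathbf s_k+\mathbf z_k-\mathbf x_k$, and use $\langle\mathbf z_k,\mathbf z_k-\mathbf y_k\rangle=r-\operatorname{tr}\Sigma_k$. This gives
$$V_{k+1}-V_k=-\langle\mathbf x_k,\mathbf H\mathbf x_k\rangle-\tfrac12\|\mathbf z_k-\mathbf x_k\|^2+\big(r-\operatorname{tr}\Sigma_k+\log\det\Sigma_k\big).$$
The last bracket is nonpositive. Also $V_k\ge r/2$, because $\|\mathbf s_k\|\ge\|U^\top\hat s_k\|_F$ and $\xi^2/2-\log\xi\ge1/2$ for $\xi>0$. Since $V_1=r/2-\log|\det(U^\top z_0)|$, summing proves the inequality in (c).

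It follows that $\mathbf z_k-\mathbf x_k\to0$ and $\operatorname{tr}(z_k^\top\bar Hz_k)\to0$. By compactness, the iterates approach the set of minimizers, and (a) gives the eventual linear rate. ∎
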